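\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prob}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{A Short Proof That a Threshold Policy Is Age-Optimal in Cognitive Radio-Based IoT Systems Under a Collision Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a status update system in which a secondary IoT device with perfect sensing shares a channel with an unslotted two-state Markov primary user. Wang, Chen, Gu, Li and Vucetic showed that, for a positive collision budget and an outage probability below one, the average Age of Information (AoI) is minimized by randomizing between two adjacent threshold policies, each of which solves a Lagrangian relaxation. Their proof rests on general theorems for Markov decision processes with countably many states. We give an elementary proof that needs none of these theorems. Under any policy, the long-run frequencies of idle and busy slots with AoI at least $k$ obey a monotone recursive inequality in $k$, and threshold policies meet it with equality. One induction therefore proves optimality among all history-dependent randomized policies. The Lagrangian statements and the closed form of the policy follow from the same recursion. The proof also shows that the same policy is optimal for every nonnegative nondecreasing age penalty of at most polynomial growth.
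\end{abstract}

\section{Introduction}
Monitoring applications of the Internet of Things (IoT) need fresh data, but their devices often have no spectrum of their own. With cognitive radio (CR), a secondary IoT device (SIoT) may use a licensed channel while its primary user (PU) is silent. If the PU does not follow the slots of the SIoT, it can come back during a transmission, so the rate of collisions has to be limited. Freshness is measured by the \textit{Age of Information} (AoI), the age of the newest update held by the destination \cite{kaul}.

Wang, Chen, Gu, Li and Vucetic \cite{wang} found the policy that minimizes the average AoI in this setting. It stays silent below an AoI threshold, uses every idle slot above the threshold, and randomizes at the threshold. Their proof treats the problem as a constrained Markov decision process (CMDP) and draws on three general results. An optimal stationary policy exists by \cite[Theorem 11.7]{altman}. It mixes two Lagrangian-optimal policies by \cite[Theorem 2.5]{sennott}. These two policies are monotone by the subadditivity criterion of \cite[Theorem 8.11.3]{puterman}. The parameters are then computed by diagonalizing a transition matrix.

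We replace these steps by one observation. The rate of transmissions made at AoI at least $k$ can exceed neither the total transmission rate nor the frequency of idle slots with AoI at least $k$. A threshold policy attains the first bound when $k$ is at most the threshold, and the second bound for all larger $k$. It thus makes the tail of the AoI distribution fall as fast as possible at every level.

\subsection{Contributions}
We work in the model of \cite{wang}, with perfect sensing, a positive collision budget and an outage probability below one.
\begin{itemize}
\item We prove by a single induction that a randomized threshold policy is optimal (Theorem~\ref{T1}). No existence theorem, multiplier, value function or optimality equation is used.
\item We deduce the Lagrangian statements from the convexity of the same recursion (Theorem~\ref{T2}). Together, the two theorems contain Theorems 1 and 2 of \cite{wang} in full. The closed form of the policy is recovered without diagonalization.
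\item We show that this policy also minimizes every nonnegative nondecreasing age penalty of at most polynomial growth, including the frequency with which the AoI exceeds any given level (Corollary~\ref{C1}).
\end{itemize}

\subsection{Related Work}
Lagrangian relaxation followed by dynamic programming is the usual route to results of this kind. It was taken for retransmission protocols in \cite{ceran} and for Markov fading channels in \cite{tang,yao}. Sun and Cyr \cite{sun} obtained randomized threshold policies for monotone age penalties in a queueing model, using Dinkelbach's method and strong duality. Ni\~no-Mora \cite{nino} treated the Lagrangian problem with independent transmission opportunities through a verification theorem based on partial conservation laws.

Bounding the performance of all policies through limits of state-action frequencies is a classical idea, see \cite{manne,altman}, and we borrow it. Its closest uses for AoI that we know of are \cite{tang} and \cite{dadlani}. In \cite{tang}, a linear program in these frequencies computes the policy after the threshold structure has been derived from the Bellman equation. In \cite{dadlani}, a finite linear program yields an optimal policy that randomizes in at most one recurrent state. Age optimality in the sense of stochastic order is known for queueing disciplines \cite{bedewy}. The step we have not seen elsewhere is to sum the frequencies over tails of the AoI, which reduces the optimization to a monotone recursion.

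\section{System Model and Problem Formulation}
The model is the CMDP of \cite[Section III-A]{wang}.

\subsection{PU Model}
The PU is a continuous-time Markov chain that leaves the idle state at rate $\alpha>0$ and the busy state at rate $\beta>0$. Let $u_t=0$ if it is idle at the start of slot $t$, and $u_t=1$ otherwise. The chain $(u_t)$ has stationary distribution $(p_I,p_B)=(\beta,\alpha)/(\alpha+\beta)$ and transition matrix
\[
\Sigma=\begin{pmatrix}p_{II}&p_{IB}\\ p_{BI}&p_{BB}\end{pmatrix},\qquad
p_{IB}=p_B\bigl(1-e^{-(\alpha+\beta)}\bigr),\quad
p_{BI}=p_I\bigl(1-e^{-(\alpha+\beta)}\bigr).
\]
We write
\[
g_j=(\Sigma^j)_{II}=p_I+p_Be^{-(\alpha+\beta)j},\qquad G_n=\sum_{j=0}^{n-1}g_j,\qquad G_0=0 .
\]

\subsection{SIoT Model}
In slot $t$ the SIoT observes its AoI $\delta_t\in\{1,2,\dots\}$ and the channel state $u_t$, starting from $(\delta_0,u_0)=(1,0)$. It then transmits ($a_t=1$) or stays silent ($a_t=0$), and it must stay silent if $u_t=1$. A \emph{policy} may randomize and may use the whole history. It is \emph{stationary} if its transmission probability depends only on $(\delta_t,u_t)$.

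A transmission is delivered if the PU stays idle for the whole slot and no outage occurs. With outage probability $\phi_s\in[0,1)$, this has probability $q=(1-\phi_s)e^{-\alpha}$. Thus, given the history and $a_t$:
\begin{itemize}
\item $u_{t+1}$ is distributed according to the row of $\Sigma$ for $u_t$;
\item a delivery occurs with probability $qa_t$, and then $(\delta_{t+1},u_{t+1})=(1,0)$;
\item if there is no delivery, then $\delta_{t+1}=\delta_t+1$.
\end{itemize}
The PU can be idle at both ends of a slot without being idle throughout, so
\begin{equation}\label{eq:q}
0<q\le e^{-\alpha}<p_{II}.
\end{equation}

\subsection{Problem Formulation}
Each transmission collides with the PU with probability $c=1-e^{-\alpha}$. The average AoI and the collision rate of a policy $\pi$ are
\[
C(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E_\pi[\delta_t],\qquad
D(\pi)=\limsup_{T\to\infty}\frac cT\sum_{t<T}\E_\pi[a_t].
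\]
\begin{prob}\label{P1}
Given $\eta_s>0$, minimize $C(\pi)$ over all policies with $D(\pi)\le\eta_s$.
\end{prob}
The Lagrangian relaxation with multiplier $\lambda\ge0$ is to minimize $J_\lambda(\pi)=C(\pi)+\lambda D(\pi)$ over all policies. The conditions $\eta_s>0$ and $\phi_s<1$ are implicit in \cite{wang}, since otherwise no feasible policy has finite average AoI. The assumption $\beta>\alpha$ made there is not needed.

\section{Optimal Policy and Its Structure}

\subsection{Threshold Policies}
For an integer $\Gamma\ge1$ and $\mu\in[0,1]$, the \emph{threshold policy} $\pi_{\Gamma,\mu}$ transmits in state $(\delta,0)$ with probability $0$ if $\delta<\Gamma$, $\mu$ if $\delta=\Gamma$, and $1$ if $\delta>\Gamma$. The deterministic ones are $\pi_\Gamma=\pi_{\Gamma,1}$, and $\pi_{\Gamma,0}=\pi_{\Gamma+1}$. The policies $\pi_\Gamma$ and $\pi_{\Gamma+1}$ differ only in state $(\Gamma,0)$. In each slot, $\pi_{\Gamma,\mu}$ follows the first with probability $\mu$ and the second otherwise.

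Lemma~\ref{L2} will show that the transmission rate of $\pi_{\Gamma,\mu}$ is
\begin{equation}\label{eq:rate}
\rho(\Gamma,\mu)=\frac{p_I}{1+q\bigl(\mu G_{\Gamma-1}+(1-\mu)G_\Gamma\bigr)} .
\end{equation}
Since $G_n$ increases strictly to infinity, the numbers $\rho_\Gamma=\rho(\Gamma,1)$ decrease strictly from $\rho_1=p_I$ to $0$. As $\mu$ goes from $0$ to $1$, $\rho(\Gamma,\mu)$ increases strictly from $\rho_{\Gamma+1}$ to $\rho_\Gamma$. Hence each $\rho\in(0,p_I]$ is the value of \eqref{eq:rate} for exactly one threshold policy, which we call $\pi^\rho$.

\subsection{Optimal Policy}
\begin{theorem}\label{T1}
Let $\rho^*=\min\{\eta_s/c,\,p_I\}$. The threshold policy $\pi^{\rho^*}$ is optimal for Problem~\ref{P1}. If $\eta_s\ge cp_I$, it is the deterministic policy $\pi_1$. Otherwise $D(\pi^{\rho^*})=\eta_s$.
\end{theorem}

\begin{corollary}\label{C1}
Let $f\ge0$ be nondecreasing and of at most polynomial growth. Then $\pi^{\rho^*}$ also minimizes $\limsup_{T}\frac1T\sum_{t<T}\E_\pi[f(\delta_t)]$ subject to $D(\pi)\le\eta_s$.
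\end{corollary}
\begin{proof}
Both statements are proved in Appendix~\ref{A1}.
\end{proof}

\subsection{Policy Structure for the Relaxed Problem}
\begin{theorem}\label{T2}
The Lagrangian relaxation has the following properties.
\begin{itemize}
\item[a)] For every $\lambda\ge0$, some $\pi_\Gamma$ minimizes $J_\lambda$. Every minimizer of $J_0$ has collision rate $cp_I$.
\item[b)] For every $\Gamma\ge1$, there is $\lambda_\Gamma>0$ such that $\pi_\Gamma$ and $\pi_{\Gamma+1}$ both minimize $J_{\lambda_\Gamma}$.
\item[c)] Every stationary minimizer of $J_\lambda$ is a threshold policy.
\item[d)] Every minimizer of $J_\lambda$ with collision rate $\eta_s$ is optimal for Problem~\ref{P1}.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{A2}.
\end{proof}

Theorem 1 of \cite{wang} has three cases, and all are covered. If a minimizer of $J_0$ is feasible, then $\eta_s\ge cp_I$ by a), and a deterministic stationary policy is optimal by Theorem~\ref{T1}. If a Lagrangian minimizer meets the constraint exactly, it is optimal by d). In the remaining case, Theorem~\ref{T1} gives an optimal policy that uses the whole budget and randomizes between two deterministic policies differing in one state. Both are Lagrangian-optimal by b).

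Theorem 2 of \cite{wang} says that the optimal deterministic stationary policy obtained from the optimality equation is of threshold type. By c), this is true of every stationary minimizer, so that equation plays no role here.

\section{Tail Frequency Analysis}

\subsection{Construction of the Recursion}
Fix any policy $\pi$. For events $E_t$ and horizons $T_n\to\infty$, write $\langle E_t\rangle=\lim_n\frac1{T_n}\sum_{t<T_n}\P_\pi(E_t)$. By a diagonal argument, every sequence of horizons has a subsequence along which the limits
\[
x_k=\langle \delta_t\ge k,\ u_t=0\rangle,\qquad
y_k=\langle \delta_t\ge k,\ u_t=1\rangle,\qquad
w_k=\langle \delta_t\ge k,\ a_t=1\rangle
\]
exist for all $k\ge1$. We call any such family of limits a \emph{profile} of $\pi$. It has three properties.

First, $\delta_{t+1}\ge k+1$ holds exactly when $\delta_t\ge k$ and slot $t$ has no delivery. A delivery always leaves the channel idle, and shifting $t$ by one does not change a limit. Hence
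\begin{equation}\label{eq:bal}
(x_1,y_1)=(p_I,p_B),\qquad (x_{k+1},y_{k+1})=(x_k,y_k)\Sigma-(qw_k,0).
\end{equation}
Second, $w_1$ counts all transmissions, and a transmission needs an idle channel. Hence
\begin{equation}\label{eq:min}
w_k\le\min\{w_1,x_k\},\qquad\text{and in particular } w_1\le p_I .
\end{equation}
Third, $\delta_t\ge\sum_{k\le K}\mathbf 1\{\delta_t\ge k\}$ for every $K$. Averaging and letting $K\to\infty$ gives the first of the bounds
\begin{equation}\label{eq:cost}
C(\pi)\ge\sum_{k\ge1}(x_k+y_k),\qquad D(\pi)\ge cw_1,
\end{equation}
and the second holds by the definition of $D$.

Now let $\rho\in[0,p_I]$, and replace $w_k$ in \eqref{eq:bal} by $\min\{\rho,x_k\}$. This gives the map
\begin{align}
F_\rho(x,y)&=(x,y)\Sigma-\bigl(q\min\{\rho,x\},\,0\bigr)\notag\\
&=\Bigl(\max\bigl\{p_{II}x-q\rho,\ (p_{II}-q)x\bigr\}+p_{BI}y,\ \ p_{IB}x+p_{BB}y\Bigr).\label{eq:F}
\end{align}
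By \eqref{eq:q}, both coordinates are nondecreasing in $x$ and $y$, and they are nonnegative for $x,y\ge0$. Define
\[
\bigl(X_k(\rho),Y_k(\rho)\bigr)=F_\rho^{\,k-1}(p_I,p_B),\qquad
\Phi(\rho)=\sum_{k\ge1}\bigl(X_k(\rho)+Y_k(\rho)\bigr),
\]
where the exponent denotes iteration. These iterates bound every policy from below, and threshold policies attain them.

\begin{lemma}\label{L1}
If a profile of $\pi$ has $w_1\le\rho$, then $x_k\ge X_k(\rho)$ and $y_k\ge Y_k(\rho)$ for all $k$. Consequently $C(\pi)\ge\Phi(\rho)$.
\end{lemma}

\begin{lemma}\label{L2}
Let $\rho=\rho(\Gamma,\mu)$. The policy $\pi_{\Gamma,\mu}$ has exactly one profile, namely
\begin{equation}\label{eq:prof}
(x_k,y_k)=\bigl(X_k(\rho),Y_k(\rho)\bigr),\qquad
w_k=\begin{cases}\rho,&k\le\Gamma,\\ x_k,&k>\Gamma.\end{cases}
\end{equation}
Moreover, $C(\pi_{\Gamma,\mu})=\Phi(\rho)<\infty$ and $D(\pi_{\Gamma,\mu})=c\rho$.
\end{lemma}
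\begin{proof}
Both lemmas are proved in Appendix~\ref{A3}.
\end{proof}

\subsection{Calculation of the Optimal Policy and Its Average AoI}
Closed forms for the optimal policy, and for the average AoI of $\pi_\Gamma$, were first given in \cite[Section IV]{wang}. They are not needed for the theorems, but they can be read off from the recursion.

Put $H=(p_I/\rho^*-1)/q$. By \eqref{eq:rate}, $\pi^{\rho^*}=\pi_{\Gamma,\mu}$ with
\begin{equation}\label{eq:par}
G_{\Gamma-1}\le H<G_\Gamma,\qquad \mu=\frac{G_\Gamma-H}{g_{\Gamma-1}} .
\end{equation}
Here $G_n=p_In+b(1-e^{-sn})$, where $s=\alpha+\beta$ and $b=p_B/(1-e^{-s})$. Solving $G_n=H$ for real $n$ gives
\[
\Gamma=1+\Bigl\lfloor z+\frac1s\,W\Bigl(\frac{sb}{p_I}e^{-sz}\Bigr)\Bigr\rfloor,\qquad z=\frac{H-b}{p_I},
\]
where $W$ is the principal branch of the Lambert function.

For the average AoI, put $\theta=q\rho^*$. By \eqref{eq:bal} and \eqref{eq:prof}, $x_k+y_k=1-(k-1)\theta$ for $k\le\Gamma+1$, and $y_{\Gamma+1}=p_B-\theta(\Gamma-G_\Gamma)$. Let $S_x=\sum_{k>\Gamma}x_k$ and $S_y=\sum_{k>\Gamma}y_k$. Summing \eqref{eq:bal} over $k>\Gamma$ gives $qS_x=1-\Gamma\theta$ and $p_{BI}S_y=p_{IB}S_x+y_{\Gamma+1}$. Since $1+p_{IB}/p_{BI}=1/p_I$, the minimum average AoI is
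\begin{equation}\label{eq:aoi}
\Phi(\rho^*)=\Gamma-\frac{\Gamma(\Gamma-1)}2\,\theta+\frac{1-\Gamma\theta}{qp_I}+\frac{p_B-\theta(\Gamma-G_\Gamma)}{p_{BI}} .
\end{equation}

\section{Numerical Results}
As a check, we evaluate \eqref{eq:par} and \eqref{eq:aoi} for $\alpha=0.01$, $\beta=0.03$ and $\phi_s=0.2$. In \cite{wang} the budget is quoted per busy-idle cycle, as $\eta_p=\eta_s(1/\alpha+1/\beta)$. For $\eta_p=0.05$ we get $\Gamma=27$, $\mu\approx0.71$ and an average AoI of $22.77$. For $\eta_p=0.01$ we get $\Gamma=158$, $\mu\approx0.67$ and an average AoI of $85.82$. Both AoI values agree with \cite[Table I]{wang}.

\section{Conclusions}
We have reproved the optimality of randomized threshold policies in the CR model of \cite{wang} by comparing tail frequencies of the AoI. Monotonicity of one two-dimensional map solves the constrained problem, and its convexity describes the Lagrangian relaxation. The argument uses the fact that all transmissions are made in one channel state, so that they have the same success probability and the same collision cost. Imperfect sensing breaks this property and is not covered.

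\appendices

\section{Proof of Theorem \ref{T1} and Corollary \ref{C1}}\label{A1}
Let $\pi$ be feasible and take any profile of it. By \eqref{eq:min} and \eqref{eq:cost}, $w_1\le\rho^*$. Lemmas~\ref{L1} and~\ref{L2} give
\[
C(\pi)\ge\Phi(\rho^*)=C(\pi^{\rho^*}),\qquad D(\pi^{\rho^*})=c\rho^*=\min\{\eta_s,cp_I\}.
\]
Since $\pi^{p_I}=\pi_1$, this proves Theorem~\ref{T1}.

For the corollary, set $f(0)=0$ and write $f(\delta)=\sum_{k\ge1}\bigl(f(k)-f(k-1)\bigr)\mathbf 1\{\delta\ge k\}$. The weights are nonnegative. By Lemma~\ref{L1}, the average penalty of a feasible policy is therefore at least
\[
\sum_{k\ge1}\bigl(f(k)-f(k-1)\bigr)\bigl(X_k(\rho^*)+Y_k(\rho^*)\bigr).
\]
The policy $\pi^{\rho^*}$ attains this value by Lemma~\ref{L2} and dominated convergence, which applies because of the geometric bound \eqref{eq:geo} below. \qed

\section{Proof of Theorem \ref{T2}}\label{A2}
We first note three facts about $\Phi$.
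\begin{itemize}
\item[1)] \emph{$\Phi$ is convex and strictly decreasing on $(0,p_I]$.} Each coordinate of \eqref{eq:F} is jointly convex in $(x,y,\rho)$, nondecreasing in $(x,y)$ and nonincreasing in $\rho$. By induction, all $X_k$ and $Y_k$ are convex and nonincreasing. The term $X_2+Y_2=1-q\rho$ decreases strictly.
\item[2)] \emph{$\Phi$ is affine on each interval $[\rho_{\Gamma+1},\rho_\Gamma]$.} On this interval, \eqref{eq:bal} and \eqref{eq:prof} show by induction that all $X_k$ and $Y_k$ are affine in $\rho$.
\item[3)] \emph{$\Phi(0)=\infty$, and $\Phi(\rho)\to\infty$ as $\rho\to0$.} Indeed, $X_k+Y_k\ge\max\{0,\,1-(k-1)q\rho\}$.
\end{itemize}
Put $\Psi_\lambda(\rho)=\Phi(\rho)+\lambda c\rho$. For any profile of any policy $\pi$, \eqref{eq:cost} and the two lemmas give\footnote{A profile is taken along one sequence of horizons. Hence \eqref{eq:lag} also holds if $J_\lambda$ is read as the upper limit of the time averages of $\E_\pi[\delta_t+\lambda ca_t]$.}
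\begin{equation}\label{eq:lag}
J_\lambda(\pi)\ \ge\ \sum_{k\ge1}(x_k+y_k)+\lambda cw_1\ \ge\ \Psi_\lambda(w_1),
\qquad J_\lambda(\pi^\rho)=\Psi_\lambda(\rho).
\end{equation}
So $\pi^\rho$ minimizes $J_\lambda$ whenever $\rho$ minimizes $\Psi_\lambda$ on $[0,p_I]$.

a) By 2) and 3), $\Psi_\lambda$ attains its minimum at some $\rho_\Gamma$. For $\lambda=0$, the only minimum point is $p_I$, by 1). So a minimizer of $J_0$ has $w_1=p_I$ in every profile, and its collision rate is $cp_I$.

b) Let $-c\lambda_\Gamma$ be the slope of $\Phi$ on $[\rho_{\Gamma+1},\rho_\Gamma]$. Then $\lambda_\Gamma>0$ by 1). The convex function $\Psi_{\lambda_\Gamma}$ is constant on this interval, so both endpoints are minimum points.

c) Let $\pi$ be a stationary minimizer. Take a profile of it and put $\rho=w_1$. Since $J_\lambda(\pi)<\infty$, 3) gives $\rho>0$. Since $J_\lambda(\pi)\le J_\lambda(\pi^\rho)$, both inequalities in \eqref{eq:lag} are equalities. Lemma~\ref{L1} then forces $(x_k,y_k)=(X_k(\rho),Y_k(\rho))$ for all $k$, and these values determine $w_k$ through \eqref{eq:bal}. Thus $\pi$ and $\pi^\rho$ share a profile.

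This profile determines a stationary policy. The frequency of state $(k,0)$ is $\theta_k=x_k-x_{k+1}$, and $\theta_1=q\rho>0$ by \eqref{eq:bal}. Under either action, $(k,0)$ leads to $(k+1,0)$ with probability at least $p_{II}-q>0$, so $\theta_k>0$ for all $k$. The transmission probability in state $(k,0)$ must therefore be $(w_k-w_{k+1})/\theta_k$. Hence $\pi=\pi^\rho$.

d) If $\pi$ is such a minimizer and $\pi'$ is feasible, then $C(\pi)+\lambda\eta_s=J_\lambda(\pi)\le J_\lambda(\pi')\le C(\pi')+\lambda\eta_s$. \qed

\section{Proof of Lemma \ref{L1} and Lemma \ref{L2}}\label{A3}
Inequalities between vectors are taken coordinatewise. In Lemma~\ref{L1}, equality holds for $k=1$. If the claim holds for $k$, then \eqref{eq:bal}, \eqref{eq:min} and the monotonicity of $F_\rho$ give
\[
(x_{k+1},y_{k+1})\ \ge\ F_\rho(x_k,y_k)\ \ge\ F_\rho(X_k,Y_k)=(X_{k+1},Y_{k+1}).
\]
The bound on $C(\pi)$ follows from \eqref{eq:cost}. This proves Lemma~\ref{L1}.

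For Lemma~\ref{L2}, take any profile of $\pi_{\Gamma,\mu}$. Nothing is sent below AoI $\Gamma$, so $w_k=w_1$ for $k\le\Gamma$. Every idle slot above AoI $\Gamma$ is used, so $w_k=x_k$ for $k>\Gamma$. Thus $w_k=\min\{w_1,x_k\}$ for every $k$ by \eqref{eq:min}, and \eqref{eq:bal} gives $(x_k,y_k)=(X_k(w_1),Y_k(w_1))$.

To find $w_1$, iterate \eqref{eq:bal} using $(p_I,p_B)\Sigma=(p_I,p_B)$. This gives $x_{n+1}=p_I-qw_1G_n$ for $0\le n\le\Gamma$. Counting the transmissions at AoI $\Gamma$ and above it,
\[
w_1=\mu(x_\Gamma-x_{\Gamma+1})+x_{\Gamma+1}=p_I-qw_1\bigl(\mu G_{\Gamma-1}+(1-\mu)G_\Gamma\bigr).
\]
Hence $w_1=\rho(\Gamma,\mu)=\rho$, which proves \eqref{eq:prof}. As the profile is unique, the averages defining it converge along the full sequence of horizons. In particular $D(\pi_{\Gamma,\mu})=c\rho$.

It remains to exchange the time average with the sum over $k$. From any state with AoI above $\Gamma$, a delivery occurs within two slots with probability at least $qp_{BI}$. Since $\delta_0,\delta_1\le2$, the numbers $m_k=\sup_t\P(\delta_t\ge k)$ satisfy
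\begin{equation}\label{eq:geo}
m_{k+2}\le(1-qp_{BI})\,m_k\qquad(k>\Gamma).
\end{equation}
They are therefore summable. Dominated convergence, applied to the time averages of $\E[\delta_t]=\sum_k\P(\delta_t\ge k)$, gives $C(\pi_{\Gamma,\mu})=\Phi(\rho)<\infty$. \qed

\end{document}
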